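# On the Nearest-Neighbour Completeness of Distance and Similarity Measures on Sequences and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** An alignment 'similarity' can order a fixed set of neighbours in a way that no alignment 'distance' with symmetric deletion and insertion costs can. This paper asks what remains of such differences when the training examples may be re-chosen along with the cost-table. Ties are settled throughout by position in a finite training list. A cost-table is called *complete* if the 1-NN rule can use it to replicate every categorisation obtainable from the neighbour-orderings of any distance or similarity over the same finite alphabet. We show that (1) among tables in which matching a label with itself is never worse than swapping or deleting it, two explicit conditions characterise completeness, on sequences and on trees: the unit-cost distance is complete, but some arbitrarily small perturbations of it are not, nor is global alignment by BLOSUM62 with any linear gap penalty; (2) on these tables, the standard conversion from distance to similarity can destroy completeness but never create it; (3) on two-letter sequences, replicating a similarity categoriser with 15 examples of length O(m), by 1-NN under a distance with symmetric deletion and insertion costs, can require 2^m examples, and 2^O(m) suffice; (4) for each k there is a metric table on two-letter sequences with which k-NN voting also falls short.

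## 1 TREE COMPARISON AND CATEGORISATION

A nearest-neighbour categoriser for sequences or trees has two ingredients, a cost-table and a list of examples. (Emms and Franco-Penya, 2012) varied the first. They found distance and similarity to be interchangeable for ordering the alignments of one pair. They also exhibited a similarity which orders two neighbours as no distance with symmetric deletion and insertion costs can, and concluded that similarity attains categorisations which distance does not.

That argument holds the examples fixed. Someone who changes measure may also change examples, and our question is when retraining can make up for a change of table. Section 1.1 makes this precise. Section 2 answers it for a class of tables that includes the usual ones, section 3 considers conversions between distance and similarity, and section 4 considers voting.

Throughout, Σ is a finite alphabet of at least two labels. The *domain* is either the non-empty ordered trees over Σ or the non-empty sequences, viewed as vertical trees. Deleting a node promotes its children into its place. A forest R is a *piece* of S, written R ⊑ S, if it results from S by deleting zero or more nodes. On the domain of sequences, 'forest' is to be read as 'possibly empty sequence', so that pieces are subsequences.

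A *mapping* α from S to T (Tai, 1979) is a one-to-one pairing of some nodes of S with some nodes of T, preserving ancestry and left-to-right order in both directions. Let D and I be the unpaired nodes of S and of T. A cost-table C is indexed by Σ ∪ {λ}, and a node used as an index stands for its label.

**Definition 1** (distance and similarity). A distance table has non-negative entries, and gives

Δ(S,T) = min_α [ ∑_{(i,j)∈α} C(i,j) + ∑_{i∈D} C(i,λ) + ∑_{j∈I} C(λ,j) ].

A similarity table has non-negative deletion and insertion entries, and gives

Θ(S,T) = max_α [ ∑_{(i,j)∈α} C(i,j) − ∑_{i∈D} C(i,λ) − ∑_{j∈I} C(λ,j) ].

The two kinds can be treated together.

**Definition 2** (gain and worth). For x,y ∈ Σ let g(x,y) be C(x,λ) − C(x,y) for a distance and C(x,λ) + C(x,y) for a similarity. In both cases let g(λ,y) = −C(λ,y) ≤ 0. The *gain* of T on S is

G(S,T) = max_α [ ∑_{(i,j)∈α} g(i,j) + ∑_{j∈I} g(λ,j) ].

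The *worth* of a label is v(x) = g(x,x). The worth of a forest or set of nodes is the sum over its nodes.

With d(S) = ∑_{i∈S} C(i,λ), the gain is d(S) − Δ(S,T) or d(S) + Θ(S,T). In either case the neighbours of S are ordered by decreasing gain.

**Definition 3** (reflexive table). A table is *reflexive* if v(x) ≥ 0 and v(x) ≥ g(x,y) for all x,y ∈ Σ.

Thus matching x with itself is no worse than deleting or swapping it. Every distance table with zero diagonal is reflexive, as is every similarity whose scores are 'sane' in the sense of (Stojmirović and Yu, 2009). Neither symmetry nor the triangle inequality is required.

### 1.1 Replication Notions for Cost-Tables

A *categorisation* maps the domain to a finite set. A *training list* is a finite list of members of the domain, its *items*, each carrying a category. A query S ranks the items by decreasing gain, with ties going to the earlier item. This is the usual tie-breaking by indices (Devroye et al., 1996). The top item is the *winner* for S.

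**Definition 4** (outcomes and completeness). An *outcome* is a categorisation which, for some table and list, depends only on the query's ranking of the list. A table *realises* a categorisation if, for some list, the winner for every query carries that query's category. A table is *complete* if it realises every outcome over Σ.

Outcomes include the k-NN categorisers of every distance and every similarity, for every k. A complete table can replace any of these, using only 1-NN.

**Example 1.** The unit-cost distance has matches costing 0, and swaps, deletions and insertions costing 1. Its alignment-ordering is dualised by the similarity with matches scoring 2, swaps scoring 1, and free deletions and insertions (Emms and Franco-Penya, 2012).

Four conjectures suggest themselves.

**Replication Conjectures**

1. Some table is complete.
2. Every distance table which is a metric on Σ ∪ {λ} is complete.
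3. Dualising the alignment-ordering preserves completeness.
4. Passing from one complete table to another needs only polynomially larger lists.

The first will turn out to be true and the others false.

## 2 COMPLETENESS

Theorem 5 will show that a reflexive table is complete exactly when it meets the following conditions.

> **(A)** g(x,y) < v(y) for all y ∈ Σ and all x ∈ Σ ∪ {λ} with x ≠ y.
>
> **(B)** g(x,y) ≤ 0 for all x,y ∈ Σ with v(y) < v(x).

Condition (A) says that each label of an item is best served by itself. It implies

G(S,T) ≤ v(T), with equality exactly when T ⊑ S.  (1)

Condition (B) says that swapping a query label for one of lower worth scores no better than deleting it.

### 2.1 Sufficiency of the Conditions

Let K_ℓ(S) be the set of pieces of S with at most ℓ nodes. A categorisation is *piecewise testable* if it is a function of some K_ℓ (Simon, 1975; Bojańczyk et al., 2012).

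**Definition 5** (profile). A map μ from forests to real vectors of a fixed dimension is a *profile of width n* if R ⊑ S implies μ(R) ≤ μ(S) in every coordinate, and every S has a piece R of at most n nodes with μ(R) = μ(S).

**Lemma 1.** *(i) An outcome of a list with n nodes in total is a function of a profile of width n. (ii) A categorisation is a function of a profile if and only if it is piecewise testable.*

**Proof of Lemma 1.** (i) Let μ(S) be the vector of the gains of the items on S. A mapping from a piece of S is also a mapping from S, with the same gain, so μ is monotone. Choose an optimal mapping for each item. The nodes of S used by these mappings form a piece of at most n nodes with the same μ.

(ii) A profile of width n is the coordinatewise maximum of its values on K_n(S), and so is a function of K_n. Conversely, suppose there are p forests of at most ℓ nodes. The 0/1 vector recording which of them are pieces of S is a profile of width pℓ. □

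**Lemma 2.** *Let a reflexive table satisfy (A) and (B), and let its labels have r distinct worths. It realises every categorisation which is a function of a profile μ of width n, using distinct items of at most r(n+1) nodes.*

**Proof of Lemma 2.** Let the worths be τ_1 > … > τ_r ≥ 0, and put τ_{r+1} = 0 and N = n+1. For a node set X, let n_t(X) count its nodes of worth at least τ_t, with n_0(X) = 0. Then

v(X) = ∑_{t=1}^{r} (τ_t − τ_{t+1}) n_t(X).  (2)

Call X *admissible* if n_t(X) ≤ tN for all t. List all members of the domain whose node sets are admissible, each with its correct category. Sort them by increasing worth and, within equal worth, by decreasing sum of the coordinates of μ. We show that the winner for any S has the same profile as S.

*A good item.* Let Y consist of the root of S and the nodes of a piece as in Definition 5, so |Y| ≤ N. Build a set Z of nodes of S in stages t = 1,…,r. At stage t add as many nodes of worth τ_t as the bound n_t(Z) ≤ tN allows, taking those of Y first. Each stage has room for at least N nodes, so Y ⊆ Z.

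The piece T₀ on Z contains the root, and so is a listed item. Monotonicity gives μ(T₀) = μ(S), and (1) gives G(S,T₀) = v(T₀).

If S has e_t nodes of worth τ_t, then n_t(Z) = min(tN, n_{t−1}(Z) + e_t). By induction on t, every admissible set X of nodes of S has n_t(X) ≤ n_t(Z). Hence v(X) ≤ v(T₀), by (2).

*No item does better.* Take any mapping from S to an item T. Let X consist of the nodes i of S paired with a node j such that v(j) ≥ v(i). Then n_t(X) ≤ n_t(T) for all t, so X is admissible. By reflexivity, the pair of each i ∈ X contributes at most v(i). By (B), the other pairs contribute at most 0, as do the insertions. Thus G(S,T) ≤ v(T₀).

*The tie.* The winner T therefore ties with T₀ and comes no later in the list, so v(T) ≤ v(T₀) = G(S,T). By (1), T ⊑ S and v(T) = v(T₀). The first fact gives μ(T) ≤ μ(S) = μ(T₀) in every coordinate. The second, with the sorting rule, gives the opposite inequality between the sums of the coordinates. Hence μ(T) = μ(S). □

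### 2.2 Necessity of the Conditions

Fix a table and a list whose items have at most M nodes. For non-empty B ⊆ Σ, let U_B be any member of the domain, labelled from B, which has every forest over B of at most M nodes as a piece.

**Lemma 3.** *Suppose that for each x ∈ Σ the queries U_Σ and U_{Σ∖{x}} have different winners. Then there is a permutation π of Σ such that g(x,πx) > g(z,πx) for all x ∈ Σ and all z ∈ Σ ∪ {λ} with z ≠ x. If the table is reflexive, (A) holds.*

**Proof of Lemma 3.** Against U_B, the nodes of an item T can choose their partners' labels independently, so

G(U_B,T) = ∑_{j∈T} max { g(z,j) : z ∈ B ∪ {λ} }.

Removing x from Σ changes the winner, and so lowers one of these maxima. Hence x is the unique maximiser for some label πx. A label has at most one unique maximiser, so π is injective and therefore a permutation.

If π is not the identity, then ∑_x g(x,πx) > ∑_x g(πx,πx) = ∑_x v(x), which is impossible for a reflexive table. When π is the identity, the stated inequalities are (A). □

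The necessity of (B) is harder, because an item might contain superfluous nodes whose only purpose is to adjust its gain. The main step is to rule this out.

**Lemma 4.** *A table which satisfies (A) and realises the categorisation K₂ satisfies (B).*

**Proof of Lemma 4.** Take a list realising K₂, with items of at most M nodes, and fix x ∈ Σ. Write F° for the forest F with all its x-nodes deleted. Let 𝒱 be the finite set of forests over Σ∖{x} with at most two nodes, including the empty forest ∅. The Appendix constructs, for each V ∈ 𝒱, a query Q(V) such that

- Q(V)° = V, and
- every forest F with at most M nodes and F° ⊑ V is a piece of Q(V).

Since V is the largest x-free piece of Q(V), these queries have different values of K₂. Their winners T_V are therefore distinct items.

*The gains on these queries.* Put β(u) = max(g(x,u), g(λ,u)) and β(T) = ∑_{j∈T} β(j). For V,R ∈ 𝒱 let Γ(V,R) be the maximum of ∑_{(i,j)∈α} (g(i,j) − β(j)) over mappings α from V which cover all of R, or −∞ if there is none. In particular Γ(V,∅) = 0. For every item T,

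G(Q(V),T) = β(T) + max { Γ(V,R) : R ∈ 𝒱, R ⊑ T }.  (3)

For '≤', take a mapping, and let R consist of the nodes of T in pairs where neither label is x. Any other node j is inserted, or paired with an x-node, or itself labelled x. It contributes at most β(j), using (A) in the last case.

For '≥', take a piece R and a mapping from V covering it. Relabel the nodes of R by their partners' labels. Relabel each other node j of T by x, or delete it, according to which attains β(j). The resulting forest F has F° ⊑ V, so it is a piece of Q(V), and this gives the required mapping.

By (A), moreover,

Γ(V,R) < Γ(R,R) whenever |V| = |R| and V ≠ R.  (4)

*Each winner uses V itself.* Write T ≻ T′ if β(T) > β(T′), or if these are equal and T is the earlier item. Let ρV attain the maximum in (3) for T_V. Then

V′ ≠ V and ρV ⊑ T_{V′} imply T_V ≻ T_{V′},  (5)

because on Q(V) both items can collect Γ(V,ρV), and T_V wins.

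If ρV = ρV′ with V ≠ V′, then (5) holds in both directions, which is impossible. So ρ permutes 𝒱. It never increases the number of nodes, so it preserves that number. Put f(V) = G(Q(V),T_V). By (3) and (4),

f(ρV) ≥ G(Q(ρV),T_V) ≥ β(T_V) + Γ(ρV,ρV) ≥ f(V),

and the last inequality is strict unless ρV = V. The sums of f(ρV) and f(V) over 𝒱 are equal, so ρ is the identity.

*There are no superfluous nodes.* We now have V ⊑ T_V for all V ∈ 𝒱. Let V be a proper piece of R ∈ 𝒱. Then V ⊑ T_R, so T_V ≻ T_R by (5). It follows, again by (5), that R is not a piece of T_V. Consequently T_∅ consists of some number N of x-nodes. For y ≠ x, the item T_y consists of one y-node and some number N′ of x-nodes.

*The contradiction.* Suppose v(y) < v(x) and g(x,y) > 0. Comparing these two items on Q(∅), and then on Q(y), gives

N v(x) ≥ N′ v(x) + g(x,y) and N′ v(x) + v(y) ≥ N v(x).

Hence 0 < (N − N′) v(x) ≤ v(y) < v(x), which no integer N − N′ satisfies. □

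**Theorem 5.** *On sequences, and likewise on trees, the outcomes are exactly the piecewise testable categorisations. For a reflexive table the following are equivalent: (i) it is complete; (ii) it realises K₂; (iii) it satisfies (A) and (B).*

**Proof of Theorem 5.** Outcomes are piecewise testable by Lemma 1. The unit-cost table is reflexive and satisfies (A) and (B). By Lemmas 1 and 2 it realises every piecewise testable categorisation, so all of these are outcomes. In particular K₂ is an outcome, and (i) implies (ii).

The queries compared in Lemma 3 have different values of K₂, so (ii) implies (iii) by Lemmas 3 and 4. Finally (iii) implies (i) by Lemmas 1 and 2. □

Thus a reflexive table which can be trained to report the pieces of at most two nodes can be trained to replicate every other table.

**Corollary 6.** *(a) A distance table with zero diagonal and all other entries positive is complete if and only if, for all x,y ∈ Σ,*

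*C(x,y) ≥ C(x,λ) whenever C(y,λ) < C(x,λ).*

*(b) Let a similarity table have all deletion and insertion entries equal to γ ≥ 0, and C(x,x) > max(0, C(x,y)) for distinct x,y ∈ Σ. It is complete if and only if*

*C(x,y) ≤ −γ whenever C(y,y) < C(x,x).*

**Proof of Corollary 6.** Both tables are reflexive with positive worths, and the displayed conditions restate (B). It remains to see that (B) implies (A). Certainly g(λ,y) ≤ 0 < v(y). For distinct x,y ∈ Σ with v(x) ≤ v(y), we have g(x,y) < v(x) ≤ v(y). If instead v(x) > v(y), then (B) gives g(x,y) ≤ 0 < v(y). □

**Example 1 revisited.** Both tables of Example 1 are complete. Table 1 compares them with two that are not. Its third row is a metric for 0 < ε ≤ 1, and so refutes Conjecture 2. The last row uses the 20-letter matrix of (Henikoff and Henikoff, 1992).

*Table 1: Some settings, with the relevant entries for two labels a and b.*

| setting | v(a) | v(b) | g(a,b) | complete |
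|---|---|---|---|---|
| unit-cost distance | 1 | 1 | 0 | yes |
| similarity of Example 1 | 2 | 2 | 1 | yes |
| unit costs, except C(a,λ) = C(λ,a) = 1+ε | 1+ε | 1 | ε | no |
| BLOSUM62, gap cost γ, a = W, b = F | 11+γ | 6+γ | 1+γ | no |

**Remark.** On sequences, the queries of Lemma 4 have length at most 3M+2. So if (A) holds and (B) fails, every list with items of length at most M errs on K₂ by that length, however many items it has.

## 3 CONVERSION WITH RETRAINING

### 3.1 Distance to Similarity

The standard conversion (Smith and Waterman, 1981; Emms and Franco-Penya, 2012, Lemma 1) takes a distance table and a number δ ≥ 0, with δ/2 at most every deletion and insertion cost. It subtracts δ/2 from those costs, and replaces each match or swap cost C(x,y) by the score δ − C(x,y). The resulting similarity has the same optimal alignments as the distance.

**Theorem 7.** *The conversion of a reflexive distance table is complete if and only if the distance table is complete and satisfies g(x,y) ≤ −δ/2 whenever v(y) < v(x). Some complete metric table has no complete conversion with δ > 0.*

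**Proof of Theorem 7.** By Definition 2, the conversion adds δ/2 to every entry of g, including g(λ,y). This preserves reflexivity, and affects neither (A) nor the order of the worths. It turns (B) into the stated condition, which implies the original (B). Theorem 5 gives the first claim.

For the second, take the metric on {a,b,λ} with C(a,λ) = 2, C(b,λ) = 1 and C(a,b) = 2. It is complete by Corollary 6, but v(b) < v(a) and g(a,b) = 0. □

So Conjecture 3 fails. Some categorisations realised by a distance cannot be realised by its dual similarity with any training list.

### 3.2 Similarity to Distance

By Lemmas 1 and 2, the unit-cost distance realises any outcome of an n-node list using items of at most n+1 nodes. For a fixed alphabet there are 2^O(n) such items. Exponential growth can be unavoidable, even if the distance table is chosen to suit the task.

**Theorem 8.** *Let the domain be the sequences over {a,b}, and let m ≥ 1. The similarity of Example 1 realises, with 15 items of length at most 200m, a categorisation with the following property. Any list realising it under a distance table with C(z,λ) = C(λ,z), for z = a,b, has at least 2^m items.*

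**Proof of Theorem 8.** For {x,y} = {a,b} and p ≥ 1, put n = 9p and let L(x,y,p) be the block of six items

- P₁ = (x³y)^{n−1} x³
- P₂ = y^n
- P₃ = y^{n+1}
- P₄ = (y³³x)^{p−1} y³³
- P₅ = (y³³x)^p y³³
- P₆ = (x³y)^n x³.

The similarity's list is L(a,b,m), then L(b,a,4m), then (ab)^{100m}, a^{200m} and b^{200m}. Each item has its own category.

Call a query *rigid* if every single deletion, and every single change of label, alters its category. For each block let 𝓕 consist of the 8^p concatenations of p factors of the form y^r x y^{9−r}, with 1 ≤ r ≤ 8. The Appendix checks three facts, the first two for each block.

- **(F1)** y^n is rigid. Inserting any label into it gives a rigid query of another category.
- **(F2)** Each S ∈ 𝓕 is rigid. Inserting an x into it gives a rigid query of another category.
- **(F3)** For M ≥ 200m, the queries a^M, b^M and (ab)^M have three different categories.

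Now take a distance table as in the statement, and a list realising this categorisation.

*Normalising the table.* By (F3), Lemma 3 applies for large M. Rename each label πu in the items as u, and replace g(z,u) by g(z,πu). No gain changes, and (A) now holds.

Let c be the larger of the two deletion costs. Since costs are non-negative, every entry of g is at most c. By symmetry of deletion and insertion, some label y has g(λ,y) = −c. Also c > 0, since otherwise v(y) ≤ 0 = g(λ,y), contrary to (A). Let x be the other label, and use the block with these roles for x and y. Its parameter satisfies p ≥ m.

*Rigid queries are matched exactly.* Take an optimal mapping from a rigid S to its winner T. If a node of S were unpaired, deleting it would preserve the gain of T and increase no other gain. Then T would still win, contrary to rigidity.

Suppose a node labelled z were paired with one labelled u ≠ z, and change its label to u. The gain of T rises by at least v(u) − g(z,u) > 0. The gain of any mapping to any item changes by this amount, or by g(u,z) − v(z) < 0, or by 0. Again T would still win.

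Hence S ⊑ T, and

G(S,T) = ∑_{i∈S} (v(i) − g(λ,i)) + ∑_{j∈T} g(λ,j).  (6)

For any other item containing S as a piece, the corresponding right side is a lower bound on its gain. Order the items by decreasing ∑_j g(λ,j), and then by position. The winner for a rigid query is thus the first item in this fixed order which contains it.

It follows that if S ⊑ S′ are rigid and have different categories, the winner for S does not contain S′. Otherwise it would also be the winner for S′.

*Counting.* By (F1), the winner for y^n contains y^n and no one-label extension of it. So y^n is itself an item. By (F2), the winner T for any S ∈ 𝓕 is S with some number e of extra y's. From (6),

p v(x) + n v(y) − ec = G(S,T) ≥ G(S,y^n) ≥ n v(y).

Since v(x) ≤ c and c > 0, we have e ≤ p.

The item T determines e, and S is recovered by distributing e deletions among the p+1 runs of y's in T. There are at most (p+e choose p) ≤ 4^p ways to do this. So the list has at least 8^p/4^p ≥ 2^m items. □

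This refutes Conjecture 4, already for the two tables of Example 1.

**Remark.** The symmetry hypothesis cannot be dropped. For large κ, the distance table with C(x,λ) = κ, C(x,y) = κ − g(x,y) and C(λ,y) = −g(λ,y) reproduces the gains g of any given similarity, and so needs no retraining. This is essentially the conversion of (Stojmirović and Yu, 2009).

## 4 VOTING AMONG k NEIGHBOURS

One might hope that consulting a few more neighbours always repairs a failure of (B). No single k does so for all tables. By a *k-NN vote* we mean any rule depending only on the set of the k top-ranked items.

**Theorem 9.** *On sequences over {x,y}, let a reflexive table have 0 < g(x,y) < v(y) < v(x). Suppose the interval [g(x,y)/v(x), v(y)/v(x)] contains no fraction with denominator at most k. Then no k-NN vote under this table computes the outcome*

*S ↦ min(number of y's in S, k+1) mod 2.*

*For each k some metric table satisfies these hypotheses.*

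**Proof of Theorem 9.** The categorisation is a function of K_{k+1}, and so is an outcome. Take a list with items of length at most M. Put S_j = (x^M y)^j x^M and h = v(y) − g(x,y) > 0.

By reflexivity g(y,x) ≤ v(y) < v(x). So an item T with p x's and q y's has

G(S_j,T) = p v(x) + q g(x,y) + h min(q,j).

This is attained by pairing min(q,j) of its y's with y's, and all its other nodes with x's.

Suppose that T′, with counts p′ and q′, overtakes T in passing from S_j to S_{j+1}. Its gain must rise by more than that of T, so q ≤ j < q′. Put d = q′ − q. The rankings before and after give

d g(x,y) + (j−q)h ≤ (p−p′) v(x) ≤ d g(x,y) + (j+1−q)h.

As 0 ≤ j−q and j+1−q ≤ d, the fraction (p−p′)/d lies in the stated interval. Hence d > k.

Call an item *heavy* if it has more than k y's. For 0 ≤ j ≤ k, we have shown that any overtaking item is heavy and any overtaken item is not. So each change in the set of the k top items increases its number of heavy members, and there are at most k changes. The required category changes k+1 times along S_0,…,S_{k+1}.

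For the last claim take the metric with C(x,λ) = 2k+1, C(y,λ) = 2 and C(x,y) = 2k. Its interval is [1/(2k+1), 2/(2k+1)], which lies strictly between 0 and 1/k. □

## 5 DISCUSSION AND COMPARISONS

When the examples may be re-chosen, the comparison of distance with similarity comes out as follows.

- Every outcome of every similarity is realised by the unit-cost distance.
- Among reflexive tables, completeness is decided by (A) and (B). Distances and similarities occur on both sides of this line.
- Similarity retains an exponential advantage in the number of examples over distances with symmetric deletion and insertion costs.

The closest earlier work is (Emms and Franco-Penya, 2012). Their Theorem 6 and our Theorem 8 place the same hypothesis on the distance. Theirs shows that one particular list cannot be kept, whereas ours bounds the size of every replacement list.

(Kontorovich et al., 2008) showed that piecewise testable languages are linearly separable with a subsequence kernel. Separators there have freely chosen real weights. A nearest-neighbour list has none, and an item's gain can be adjusted only by changing whole nodes. This is the source of the divisibility obstruction in Lemma 4. Representing languages by stored cases was studied by (Globig et al., 1997), for similarity measures not restricted to alignment scores.

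(Hajnal et al., 2022) count the prototypes needed to represent Boolean functions. The last step of Theorem 8 follows the plan of their lower bound for a threshold function with Boolean prototypes: a winner must contain the query, cannot be much larger, and so serves few queries. They work with one fixed metric, whereas here the table is chosen along with the list and need not be a metric.

Three other familiar devices have been used. The retention of all small pieces within one bounded piece appears in (Bojańczyk et al., 2012). The set Z of Lemma 2 comes from the greedy algorithm for a matroid (Edmonds, 1971). The summations over a permutation in Lemmas 3 and 4 are cyclic monotonicity arguments, as used for assignment problems.

The results have some limits. Lemma 2 relies on tie-breaking by position, although the negative results apply equally to lists without ties. Non-reflexive tables are not classified, and affine gap costs and local alignment fall outside Definition 1. Theorems 8 and 9 are proved for two-letter sequences only. We have not settled whether a failure of (B) can always be repaired by letting k grow with the categorisation.

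## APPENDIX

**The queries of Lemma 4**

On sequences take Q(∅) = x^M, Q(y) = x^M y x^M and Q(yz) = x^M y x^M z x^M. Both required properties are immediate.

On trees, write u(F) for a node labelled u above the forest F, and use commas for juxtaposition. Let U = U_{\{x\}}. Put W(F) = x(U,F,U), and let E(F) be the result of applying W to F a total of M+1 times.

Let H[·] be a forest of at most M x-nodes, together with one hole in a leaf position. We claim that

F ⊑ F′ implies H[F] ⊑ E(F′).  (7)

If the hole has d ancestors, then H[F] ⊑ (U, W^d(F′), U). This follows by induction on d, since the material on either side of the top-level tree containing the hole fits into the two copies of U. That forest is a piece of W^{d+1}(F′), and hence of E(F′).

Define

- Q(∅) = U
- Q(y) = E(y(U))
- Q(y(z)) = E(y(Q(z)))
- Q(y,z) = E(Q(y),Q(z)).

Clearly Q(V)° = V. Let F have at most M nodes. If F° is empty, then F ⊑ U. Otherwise there are three cases with F° ∈ 𝒱.

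- If F° = y, then F = H[y(F₁)] with F₁° empty.
- If F° = y(z), then F = H[y(F₁)] with F₁° = z.
- If F° = (y,z), then F = H[F₁,F₂] with F₁° = y and F₂° = z. To see this, split the children of the two nodes' lowest common ancestor, or the top level of F if they have none.

Applying (7) to these cases in turn gives F ⊑ Q(F°). Finally, inspection of the definitions shows that V′ ⊑ V implies Q(V′) ⊑ Q(V). So F° ⊑ V implies F ⊑ Q(V).

**The facts used in Theorem 8**

Under the similarity of Example 1, Θ(S,T) ≤ 2|S|, with equality exactly when S ⊑ T. So a query contained in some item is won by the first such item.

Within a block, P₁ contains every sequence with at most n−1 y's and x-runs of length at most 3. The item P₆ does the same for at most n y's. Likewise P₄ contains every sequence with at most p−1 x's and y-runs of length at most 33, and P₅ does the same for at most p x's.

A member of 𝓕 has n y's and p x's. Its y-runs have length at most 16, and consecutive x's are separated by at least two y's. Suppose we optionally insert an x, and then delete or relabel at most one node. The y-runs now have length at most 33. No two original x's share a run, so the x-runs have length at most 3. These observations, with counts of the labels to exclude earlier items, give Table 2.

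*Table 2: Index of the first item of the block containing each query.*

| query | index | after deleting or relabelling a y | after deleting or relabelling an x |
|---|---|---|---|
| y^n | 2 | 1 | – |
| y^{n+1} | 3 | 2, 4, 5 or 6 | – |
| y^i x y^{n−i} | 4, 5 or 6 | 1 | 2 or 3 |
| S ∈ 𝓕 | 5 | 1 | at most 4 |
| S ∈ 𝓕 with an x inserted | 6 | 1 | at most 5 |

For the second block, every sequence concerned has at least 36m−1 a's. Items of the first block have at most 27m+3 a's, and so contain none of them. Table 2 therefore identifies the winners for both blocks, which proves (F1) and (F2).

The twelve block items are all shorter than 200m. For M ≥ 200m, the query a^M gives each item a score equal to its length plus its number of a's, so a^{200m} wins. Similarly b^{200m} wins for b^M. The query (ab)^M gives each item twice its length, so the first of the longest items, (ab)^{100m}, wins. This proves (F3).
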